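# Networked Online Convex Optimization without Correlation Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networked online convex optimization with convex node costs that grow at least linearly away from their minimizers, and with convex Lipschitz interaction costs such as norms. Each agent sees the costs $k$ steps ahead within $r$ hops. In this regime perturbations need not decay with distance, and Localized Predictive Control can stay far from optimal for all $k$ and $r$. Let $\kappa_T,\kappa_S\ge1$ be the relative strengths of the temporal and spatial interactions. When the norm is a sum of $m$ Euclidean block norms, we give a deterministic algorithm that is $(1+\varepsilon)$-competitive on every bounded-degree network with
$$k=O(\kappa_T/\varepsilon),\qquad r=O\big(\kappa_S(\kappa_S+\log(m\kappa_T))/\varepsilon\big).$$
For agents that observe costs but not one another's actions, both bounds are optimal up to absolute constants, provided that $\varepsilon$ is small, $\kappa_T$ and $\kappa_S$ are large, the degree bound is at least 4 and the dimension is at least 2. In the same model, the best ratio that can be guaranteed in all norms is given exactly by a linear program, for every network. Finally, for a bounded-degree class of networks and a class of lattice norms, near-optimal control is possible at all interaction strengths if and only if the networks have Property A or the norms do not contain $\ell_1$ uniformly.

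## 1 Introduction

In many networked systems, an agent pays for its own action, for changing that action, and for how the action interacts with those of its neighbors. Lin, Gan, Qu, Kanoria and Wierman (2022) formalized this as networked online convex optimization. They asked how much prediction and communication the agents need in order to approach the offline optimum. The competitive ratio of their algorithm, Localized Predictive Control (LPC), tends to 1 exponentially fast in the prediction horizon $k$ and the communication radius $r$.

That guarantee rests on three conditions.

*First,* node costs are strongly convex and interaction costs are smooth, so that the influence of a perturbation decays with distance. This excludes norm switching costs, total variation penalties and piecewise linear operating costs. With such costs, one distant change can move the optimal action of every agent.

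*Second,* neighborhoods must grow slowly compared with the rate of decay. On expanders this allows only weak interactions.

*Third,* distances are Euclidean. When actions are allocations or probability distributions, the natural distance is $\ell_1$.

This leads to our question. *When perturbations do not decay, on which networks and in which norms can decentralized agents still be near-optimal, and with how much information?*

**Contributions.** We answer it for convex node costs of at least linear growth and convex Lipschitz interaction costs (Assumption 2.1). This class complements the smooth, strongly convex class and does not contain it.

We propose Locally Scaled Control (LSC). For sums of $m$ Euclidean block norms, it is $(1+\varepsilon)$-competitive with the horizon and radius stated in the abstract (Theorem 3.3). Neither depends on the size or the growth of the network. The analysis rests on a replacement for correlation decay: an agent may be unable to learn its optimal action, but it can estimate the *magnitude* of that action well enough on average (Theorem 3.1).

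Under the conditions listed in the abstract, we prove a lower bound that matches every term (Theorem 3.4). In particular, the required horizon is linear in the temporal interaction strength, whereas the required radius is quadratic in the spatial one.

We then determine the best ratio achievable in all norms, for every network and every fixed pattern of cost information (Theorem 3.6). For bounded-degree networks and lattice norms we obtain a dichotomy (Theorem 3.8). Either Property A of the networks or the absence of large copies of $\ell_1$ in the norms is enough for near-optimality, and one of the two is necessary.

**Related Work.** Four lines of work are relevant.

*Decentralized predictive control.* Lin et al. (2022) and Xu, Kar and Qu (2023) rely on decay of perturbations, as do the offline locality results of Rebeschini and Tatikonda (2015) and Brown et al. (2020). Bhuyan, Mukherjee and Wierman (2024) approach the best centralized online ratio for strongly convex node costs and quadratic interactions.

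*Online optimization with switching costs.* Our growth condition is the polyhedral condition of Chen, Goel and Wierman (2018). For one agent, Lin, Liu, Wierman and Andrew (2012) and Lin, Goel and Wierman (2020) obtain ratios $1+O(1/k)$ by averaging over shifted windows. We use their idea in the time direction.

*Local algorithms.* Papadimitriou and Yannakakis (1993) and Kuhn, Moscibroda and Wattenhofer (2006) study packing and covering programs under local information. The latter also average solutions over random clusters, which on general graphs needs a radius logarithmic in the network size. The upper bound in Theorem 3.6 is a weighted form of that method. Property A is due to Yu (2000). Elek (2020) and Romero, Wrochna and Živný (2021) use it, or an equivalent notion, for local verification and approximation schemes.

*Primal–dual methods.* Our regularizer adapts the area-convex regularizer of Sherman (2017); see also Jambulapati and Tian (2023). Controlling a bilinear form by a convex function appears in Kalton, Konyagin and Veselý (2008), and our steps alternate as in Chambolle and Pock (2011). Area-convex methods give additive guarantees on a globally normalized domain, with a logarithmic dependence on the number of variables. Theorem 3.1 removes both the normalization and the dependence on the network size.

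**Notation.** In a graph $\mathcal G=(\mathcal V,\mathcal E)$, $N_v^r$ is the set of vertices within distance $r$ of $v$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of the problem. A *block norm with $m$ blocks* is $\|x\|=\sum_{b=1}^m|x^b|$ for a partition of the coordinates. Thus $m=1$ gives the Euclidean norm and $m=n$ gives $\ell_1^n$.

## 2 Problem Setting

The agents are the vertices of a finite graph $\mathcal G$ of maximum degree at most $\Delta$. Starting from given points $x_0^v$, agent $v$ chooses $x_t^v\in\mathbb R^n$ at times $t=1,\dots,H$. The total cost is
$$\sum_{t=1}^H\Big(\sum_{v}f_t^v(x_t^v)+\sum_v c_t^v(x_t^v,x_{t-1}^v)+\sum_{e=\{u,v\}\in\mathcal E}s_t^e(x_t^u,x_t^v)\Big).$$

**Assumption 2.1.** There are $\alpha,\ell_T,\ell_S>0$ such that:

- Each $f_t^v:\mathbb R^n\to[0,\infty]$ is proper, closed and convex. It has a minimizer $\theta_t^v$ with $f_t^v(x)\ge f_t^v(\theta_t^v)+\alpha\|x-\theta_t^v\|$ for all $x$.
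- Each $c_t^v$ and $s_t^e$ is nonnegative and convex. They are Lipschitz in each argument, with constants $\ell_T$ and $\ell_S$ respectively.

Infinite values of $f_t^v$ encode constraints. We set
$$\kappa_T=2\ell_T/\alpha,\qquad \kappa_S=\Delta\ell_S/\alpha,$$
and assume $\kappa_T,\kappa_S\ge1$, enlarging the Lipschitz constants if necessary. The competitive ratio of an algorithm is the least $C$ such that $cost(ALG)\le C\cdot cost(OPT)$ on all instances.

We call a pair $i=(t,v)$ a *site*. An *interaction term* $e$ is a temporal or spatial cost, written $s_e$, with Lipschitz constant $\ell_e$. It has two sites as endpoints, except that $c_1^v(\cdot,x_0^v)$ has one. In all upper bounds we translate each action so that $\theta_i=0$.

### 2.1 Information Availability Model

All agents know $\mathcal G$, $H$, the norm and the constants. At time $t$, agent $v$ also knows every cost term whose sites lie in $\{\tau:\tau<t+k\}\times N_v^r$. So predictions are exact and agents remember what they have seen. Randomization does not help, because replacing actions by their expectations does not increase a convex cost.

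Lin et al. (2022) also let an agent observe the previous actions in $N_v^r$. Our algorithms do not use them. Our lower bounds remain valid with this extra information, with two exceptions that we prove only without it: the $\log\kappa_T$ term in Theorem 3.4, and the lower bound of Theorem 3.6 when $H>1$.

**Example 2.2.** Take $H=1$, no temporal cost and a long even cycle. Let $f^v(x)=\alpha|x-(v\bmod 2)|$ and $s^e(x,y)=\ell_S|x-y|$, with $\ell_S\ge\alpha$. Pin one agent to $0$ or to $1$. The unique optimum is then constant, since moving an interval of agents gains at most $\alpha$ and costs $2\ell_S$ per unit. So perturbations do not decay.

LPC pins the two agents at distance $r$ to their minimizers, which are equal, and therefore plays that value. Neighbors always disagree, and the ratio is at least $2\ell_S/\alpha$ for every $k$ and $r$.

## 3 Algorithm and Main Results

Section 3.1 describes LSC, and Section 3.2 gives the estimate behind it. Sections 3.3 and 3.4 contain the matching bounds for block norms. Section 3.5 treats general norms. Proofs are in the appendices.

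### 3.1 Locally Scaled Control (LSC)

Fix a block norm with $m$ blocks, and put
$$R=\lfloor r/2\rfloor,\qquad q=\lceil\kappa_T\rceil,\qquad D=12q(\kappa_T+\kappa_S).$$

**Windows.** For $2-k\le a\le H$, let $W_a=\{a,\dots,a+k-1\}\cap\{1,\dots,H\}$. Let $F_a$ be the sum of all cost terms whose sites lie in $W_a\times\mathcal V$, plus the penalty
$$\ell_T\sum_v\big(\|x_a^v\|+\|x_{a+k-1}^v\|\big).$$
Penalty terms with times outside $\{1,\dots,H\}$ are omitted. We absorb the penalty into the node costs, which preserves Assumption 2.1. The remaining definitions refer to one window.

**Scales.** Let $B_i=\sum_{e\ni i}s_e(0)$. For a function $g$ on the sites of the window, define
$$\bar g_{(t,v)}=\sum_{\tau\in W_a}\exp(-|t-\tau|/q)\,g_{(\tau,v)},\qquad (Pg)_{(t,v)}=\frac1{2\Delta}\sum_{u\sim v}g_{(t,u)}.$$
The local scales are
$$U^R=\frac1\alpha\sum_{j=0}^{R-1}P^j\bar B,\qquad w=\frac{U^R}{mD}.$$
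For each agent, $U^R$ is either positive throughout the window or zero throughout it. In the second case the agent is *idle* and outputs $0$. All other agents are *active*.

**Message passing.** For an active agent $v$, write $x_v$ for its trajectory in the window. Let $h_v(x_v)$ be the sum of its node costs, its temporal costs and its spatial costs with idle neighbors. For an edge $e=\{u,v\}$ between active agents, let $S_e(x_u,x_v)=\sum_t s_t^e(x_t^u,x_t^v)$. Only these edges take part in the message passing.

Put $\hat h_v=h_v/\ell_S$ and $\hat S_e=S_e/\ell_S$. Let $\mathbb B$ be the set of trajectories all of whose blocks have Euclidean norm at most 1. The convex conjugate $\hat S_e^*$ has its domain in $\mathbb B\times\mathbb B$. Define
$$\Psi_v(x,g)=\sum_{t,b}\rho_{t,b}\Big(3\log\frac{\rho_{t,b}}{w_{(t,v)}}+\frac{|g^{t,b}|^2}4+\frac12\Big),\qquad \rho_{t,b}=\sqrt{w_{(t,v)}^2+|x^{t,b}|^2},$$
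$$M_v(x,g)=\nabla_x\Psi_v+g/2,\qquad M_v'(x,g)=\nabla_g\Psi_v-x/2.$$

**Algorithm 1 (LSC).** Process window $a$ at time $\max\{a,1\}$. Each pair $v\in e$ stores two vectors $A_{ve},A'_{ve}$, initially zero. For $j=1,\dots,R$, perform the following two steps.

1. *Node step.* Each active $v$ finds $X_v^j$ and points $g_{ve}\in\mathbb B$ such that
$$\eta_{ve}:=-M_v(X_v^j,g_{ve})-A_{ve}\quad\text{satisfies}\quad\sum_{e\ni v}\eta_{ve}\in\partial\hat h_v(X_v^j),$$
and $-M'_v(X_v^j,g_{ve})-A'_{ve}$ lies in the normal cone of $\mathbb B$ at $g_{ve}$. It adds $\eta_{ve}$ to $A_{ve}$ and subtracts $X_v^j$ from $A'_{ve}$.

2. *Edge step.* The endpoints of each $e$ find $G_e^j=(G^j_{ve})_{v\in e}$ and points $z_{ve}$ such that $M_v(z_{ve},G^j_{ve})+A_{ve}=0$ and
$$\zeta_{ve}:=-M_v'(z_{ve},G^j_{ve})-A'_{ve}\quad\text{satisfies}\quad(\zeta_{ve})_{v\in e}\in\partial\hat S_e^*(G_e^j).$$
They add $G^j_{ve}$ to $A_{ve}$ and $\zeta_{ve}$ to $A'_{ve}$.

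The output for the window is $x^{(a)}=\frac1R\sum_jX^j$. At time $t$ the agents play $\frac1k\sum_{a=t-k+1}^t x_t^{(a)}$.

Each step is a monotone inclusion at one agent or one edge, and it always has a solution (Appendix B.1). The scales of $v$ depend on costs in $N_v^R$, and $X_v^j$ depends on costs in $N_v^{R+j}$. Hence LSC respects the information model.

### 3.2 Scale Analysis

A competitive ratio is unchanged by rescaling, so no step size fixed in advance suits all instances. The right scale can also vary greatly across one network. The next theorem shows that $U^R$ is an adequate estimate in the sense of relative entropy.

**Theorem 3.1.** *Let Assumption 2.1 hold in any norm, and let $R\ge4\log_2D$. Let $F$ be a window objective with minimum $F^*$. Then $\sum_iU_i^R\le DF^*/\alpha$. Moreover, there is a point $x'$ that vanishes at the idle agents and satisfies*
$$F(x')\le\Big(1+\frac{97\kappa_S^2}R\Big)F^*,\qquad \sum_i\|x_i'\|\le\frac{F^*}\alpha,\qquad \sum_{i\text{ active}}\|x'_i\|\log\Big(1+\frac{\|x'_i\|}{U_i^R}\Big)\le\frac{15\kappa_SF^*}\alpha .$$

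The reason is that an action much larger than the interaction costs around it is expensive. Shrinking all such actions would save node cost, so optimality limits how much mass they can carry.

### 3.3 From Scales to Competitive Bounds

The same entropy controls the error of the message passing.

**Lemma 3.2.** *For a block norm with $m$ blocks and every $x$ that vanishes at the idle agents,*
$$F_a(x^{(a)})\le F_a(x)+\frac{\Delta\ell_S}R\sum_{i\text{ active}}\Big(3\|x_i\|\log\Big(1+\frac{\|x_i\|}{w_i}\Big)+5\|x_i\|+mw_i\Big).$$

Applying the lemma to $x'$ and averaging over the windows gives our main upper bound.

**Theorem 3.3.** *Let Assumption 2.1 hold in a block norm with $m$ blocks. Let $k\ge1$ and $R=\lfloor r/2\rfloor\ge4\log_2D$. On every graph of maximum degree at most $\Delta$, the competitive ratio of LSC is at most*
$$\Big(1+\frac{2\kappa_T}k\Big)\Big(1+\frac{\kappa_S\,(150\kappa_S+3\log(mD))}{R}\Big).$$

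### 3.4 A Lower Bound

Write $\Gamma=\kappa_S(\kappa_S+\log(m\kappa_T))$.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $\Delta\ge4$, $\kappa_T,\kappa_S\ge256$ and $k,r\ge1$, and fix a block norm with $m$ blocks in dimension $n\ge2$. For some graph of maximum degree at most $\Delta$ and some horizon, every algorithm in the model of Section 2.1 has competitive ratio at least*
$$1+c\min\Big\{1,\ \frac{\kappa_T}k+\frac\Gamma r\Big\}.$$

The three terms of $\Gamma$ come from one construction. The agents must agree on one of $L$ options, and the only option that is available everywhere is hidden among decoys. The options can be $m$ coordinates, the leaves of a tree of depth $\Theta(\kappa_S)$, or $\Theta(\kappa_T)$ time steps.

Theorems 3.3 and 3.4 together give the following.

**Corollary 3.5.** *Under the conditions of Theorem 3.4, let $0<\varepsilon\le c/2$. To be $(1+\varepsilon)$-competitive on all graphs of maximum degree at most $\Delta$, a horizon $k=\Theta(\kappa_T/\varepsilon)$ and a radius $r=\Theta(\Gamma/\varepsilon)$ are necessary and sufficient. The implied constants are absolute.*

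### 3.5 General Norms

The $\log m$ term shows that no radius suffices for all norms on all networks. We now determine what each network allows.

Fix $\mathcal G$ and $H$. Let $\mathcal A$ be the set of all cost terms, where a node cost is identified with its site. A *cluster* is a subset of $\mathcal A$ that contains the endpoints of each of its interaction terms. Let $V_i$ be the set of terms known when the action at site $i$ is chosen. The next theorem holds for any clusters $V_i\ni i$, including those of Section 2.1.

Let $\mu_i$ range over nonnegative measures of mass at most 1 on the clusters $S$ with $i\in S\subseteq V_i$. Let $\mu_e$ range over probability measures on the clusters that contain $e$. Define
$$\Lambda_i(\mu)=\|\mu_i\|_1+\sum_{e\ni i}\frac{\ell_e}\alpha\|\mu_e-\mu_i\|_1,\qquad \Lambda=\min_\mu\max_i\Lambda_i(\mu).$$
This is a finite linear program, of exponential size in general.

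**Theorem 3.6.** *Under Assumption 2.1, the ratio $\max\{1,\Lambda\}$ is achievable in every finite-dimensional norm. No smaller ratio is achievable in $\ell_1^n$ for all $n$.*

To interpret $\Lambda$, let
$$\pi_{\mathcal G}(r)=\min_{p}\max_{\{u,v\}\in\mathcal E}\|p_u-p_v\|_1,$$
where each $p_v$ is a probability vector supported on $N_v^r$. A class of graphs has *Property A* if $\pi_{\mathcal G}(r)\to0$ uniformly over the class as $r\to\infty$. Bounded-degree planar graphs have it and expander families do not (see Elek, 2020).

**Corollary 3.7.** *Under Assumption 2.1, the ratio $1+2\kappa_T/k+\kappa_S\pi_{\mathcal G}(\lfloor r/2\rfloor)$ is achievable on $\mathcal G$ in every norm. If $\ell_S\ge\alpha$, no ratio below $1+\frac14(\ell_S/\alpha-1)\pi_{\mathcal G}(r)$ is achievable in $\ell_1^n$ for all $n$, even when $H=1$.*

A norm on $\mathbb R^n$ is a *lattice norm* if it is unchanged by sign changes of coordinates. A class of norms *contains $\ell_1$ uniformly* if, for every $n$, there is a linear map $J$ from $\mathbb R^n$ into some member with $\frac12\|x\|_1\le\|Jx\|\le\|x\|_1$.

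**Theorem 3.8.** *Let $\mathfrak G$ be a class of graphs of maximum degree at most $\Delta$, and let $\mathfrak X$ be a class of finite-dimensional lattice norms. Under Assumption 2.1, the following are equivalent.*

1. *For all $\alpha,\ell_T,\ell_S$ and $\varepsilon>0$, there are $k$ and $r$ with which the ratio $1+\varepsilon$ is achievable for every graph in $\mathfrak G$, every norm in $\mathfrak X$ and every horizon.*
2. *$\mathfrak G$ has Property A, or $\mathfrak X$ does not contain $\ell_1$ uniformly.*

## 4 Concluding Remarks

Under Assumption 2.1, near-optimal decentralized control does not need decay of perturbations. It can come from the network, through clusters with small boundaries, or from the norm, through message passing at locally estimated scales. For lattice norms and bounded degree, Theorem 3.8 shows that one of these must be available.

We do not know whether the lattice assumption can be removed, or whether the $\log\kappa_T$ term persists when agents can signal through their actions. We have also measured information only: predictions are exact, and we have not bounded the arithmetic cost of the local steps.

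## Appendix A. Proof of Theorem 3.1

Let $x^*$ minimize $F$, and put $\xi_i=\|x_i^*\|$. Then $\alpha\sum_i\xi_i+\sum_es_e(x^*)\le F^*$. Since $s_e(0)\le s_e(x^*)+\ell_e\sum_{i\in e}\xi_i$, we have $\sum_iB_i\le2(\kappa_T+\kappa_S)F^*$.

Let $U=\alpha^{-1}\sum_{j\ge0}P^j\bar B$ and $T=U-U^R$. Smoothing in time multiplies total mass by at most $2q+1\le3q$, and $P$ multiplies it by at most $1/2$. Hence
$$\sum_iU_i\le DF^*/\alpha,\qquad \sum_iT_i\le2^{-R}DF^*/\alpha,\qquad PU\le U,\qquad B\le\bar B\le\alpha U.\tag{1}$$

If $U$ vanishes at a site, then $B$ vanishes on that whole component of $\mathcal G$, so $x^*=0$ there. We set $x'=0$ on such components and assume from now on that $U>0$.

### Step 1. A cutoff inequality

This step is a discrete version of the Caccioppoli argument for elliptic equations. For $\psi$ with values in $[0,1]$, let $x_i^\psi=(1-\psi_i)x_i^*$. We claim that
$$F(x^\psi)\le F^*-\alpha\sum_i\xi_i\psi_i+\sum_iB_i\psi_i+\sum_{e=\{i,j\}}\ell_e\min(\xi_i,\xi_j)|\psi_i-\psi_j|.\tag{2}$$

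Convexity and growth give $f_i(x_i^\psi)\le f_i(x_i^*)-\alpha\xi_i\psi_i$. For $e=\{i,j\}$ with $\xi_j\le\xi_i$, scale both arguments by $1-\psi_i$ and then correct the second one. This gives
$$s_e(x^\psi)\le s_e(x^*)+\psi_is_e(0)+\ell_e\xi_j|\psi_i-\psi_j|.$$
A term with one endpoint needs no correction. Summing proves (2).

Since $F(x^\psi)\ge F^*$, homogeneity in $\psi$ shows that every $\psi\ge0$ satisfies
$$\alpha\sum_i\xi_i\psi_i\le\sum_iB_i\psi_i+\sum_{e=\{i,j\}}\ell_e\min(\xi_i,\xi_j)|\psi_i-\psi_j|.\tag{3}$$

### Step 2. The entropy bound

For nonnegative sequences $g,g'$ on the window,
$$\sum_{t:\,g_t>0}g_t\,\bar g'_t/\bar g_t\le9\sum_tg'_t.\tag{4}$$
To see this, let $I$ be an interval of at most $q$ times. For $t\in I$ we have $\bar g_t\ge\mathrm e^{-1}\sum_Ig$, so $\sum_Ig_t/\bar g_t\le\mathrm e$. Covering both sides of a time $\tau$ by consecutive intervals of length $q$ gives
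$$\sum_t\exp(-|t-\tau|/q)\,g_t/\bar g_t\le\frac{2\mathrm e}{1-1/\mathrm e}<9.$$
Multiplying by $g'_\tau$ and summing over $\tau$ proves (4).

Apply (3) with $\psi=\log(1+\bar\xi/U)$. Its right side has three parts.

*The term with $B$.* Where $B_i>0$, we have $\psi_i\le\alpha\bar\xi_i/\bar B_i$. By (4), this part is at most $9\alpha\sum\xi_i$.

*Temporal terms.* Both $\bar\xi$ and $U$ change by a factor of at most $\exp(1/q)$ per time step. So $|\psi_i-\psi_j|\le2/q$, and this part is at most $(2\ell_T/q)\sum\xi_i\le\alpha\sum\xi_i$.

*Spatial terms.* Only terms with $\xi_i,\xi_j>0$ contribute. For them,
$$|\psi_i-\psi_j|\le|\log(\bar\xi_i/\bar\xi_j)|+|\log(U_i/U_j)|.$$
Using $\log z\le z/\mathrm e$, then (4) and $PU\le U$, this part is at most
$$\frac{\ell_S}{\mathrm e}\sum_{i:\,\xi_i>0}\xi_i\sum_{j\sim i}\Big(\frac{\bar\xi_j}{\bar\xi_i}+\frac{U_j}{U_i}\Big)\le\frac{11\Delta\ell_S}{\mathrm e}\sum_i\xi_i\le5\alpha\kappa_S\sum_i\xi_i,$$
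where $j\sim i$ ranges over spatial neighbors.

Since $\bar\xi\ge\xi$ and $10+5\kappa_S\le15\kappa_S$, we conclude that
$$\sum_i\xi_i\log(1+\xi_i/U_i)\le15\kappa_SF^*/\alpha.\tag{5}$$

### Step 3. Truncation to radius $R$

Now take $\psi=T/U$ and $x'=x^\psi$. Then $\|x_i'\|\le\xi_i$, and $x'$ vanishes at the idle agents. At active sites, $\|x_i'\|/U_i^R=\xi_i/U_i$. So (5) gives the entropy bound of the theorem.

It remains to bound $F(x')$ by (2). Both $T$ and $U$ change by a factor of at most $\exp(1/q)$ per time step, so $|\psi_i-\psi_j|\le(2/q)\max(\psi_i,\psi_j)$ on temporal terms. On spatial terms, $|\psi_i-\psi_j|\le\max(\psi_i,\psi_j)$. Also
$$\min(\xi_i,\xi_j)\max(\psi_i,\psi_j)\le\xi_i\psi_i+\xi_j\psi_j.$$
Thus the last sum in (2) is at most $\alpha(2+\kappa_S)\sum\xi_i\psi_i$. Together with (1), this gives
$$F(x')\le F^*+2\alpha\kappa_S\sum_i\xi_i\psi_i+2^{-R}DF^*.$$

The condition on $R$ gives $2^{-R/2}D\le2^{-R/4}\le3/R$. Sites with $\xi_i\le2^{R/2}U_i$ therefore contribute at most $2^{R/2}\sum T_i\le3F^*/(\alpha R)$ to $\sum\xi_i\psi_i$. By (5), the other sites contribute at most
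$$\frac{2}{R\log2}\cdot\frac{15\kappa_SF^*}{\alpha}\le\frac{44\kappa_SF^*}{\alpha R}.$$
Hence $F(x')\le(1+94\kappa_S^2/R+3/R)F^*\le(1+97\kappa_S^2/R)F^*$. ∎

## Appendix B. Competitive Bounds

### B.1 Proof of Lemma 3.2

**The regularizer.** We first show that both functions $\Psi_v\pm\frac12\langle g,x\rangle$ are nonnegative and jointly convex for $g\in\mathbb B$. It suffices to treat one block. Nonnegativity follows from $\rho\ge w$ and $\rho\ge|x|$.

Differentiate in a direction $(\delta,\gamma)$. We have $|\rho'|\le|\delta|$, $\rho''\ge0$ and $\rho\rho''+\rho'^2=|\delta|^2$. Therefore
$$(\rho\log(\rho/w))''\ge|\delta|^2/\rho,\qquad(\rho|g|^2/4)''\ge-|\delta||\gamma|+\rho|\gamma|^2/2.$$
The second derivative of either function is thus at least
$$3|\delta|^2/\rho-2|\delta||\gamma|+\rho|\gamma|^2/2\ge0.$$
Since $\rho\le w+|x|$ and $w\log(1+|x|/w)\le|x|$, the contribution of one block to either function is at most
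$$3|x|\log(1+|x|/w)+5|x|+w.\tag{6}$$

**The steps have solutions.** If $v$ has no active neighbor, its node step minimizes $h_v$, which is coercive. Every other step asks for a zero of $\partial\Theta+\Sigma$, where $\Sigma$ is the skew linear map formed by the terms $g/2$ and $-x/2$. Here $\Theta$ is the sum of the relevant copies of $\Psi$, the linear terms given by $A$ and $A'$, and either $\hat h_v$ or $\hat S_e^*$, with each $g$ restricted to $\mathbb B$.

The function $\Theta$ is proper, closed and convex, and it grows superlinearly. So $\partial\Theta+\Sigma$ is maximal monotone and coercive. Such an operator is onto (Bauschke and Combettes, 2017).

**An invariant.** For each pair $v\in e$, define a function $\Phi_{ve}(x,g)$, initially $\Psi_v-\frac12\langle g,x\rangle$. Node step $j$ adds $\langle\eta_{ve}+g,\,x-X_v^j\rangle$ to it. Edge step $j$ adds $\langle\zeta_{ve}-x,\,g-G_{ve}^j\rangle$. Thus
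$$\Phi_{ve}=\Psi_v\pm\tfrac12\langle g,x\rangle+\langle A_{ve},x\rangle+\langle A_{ve}',g\rangle+\text{const},$$
with the plus sign after node steps and the minus sign after edge steps. In particular, $\Phi_{ve}$ is always convex for $g\in\mathbb B$.

We claim that it stays nonnegative there. The conditions of the node step are the optimality conditions for $(X_v^j,g_{ve})$ to minimize the new $\Phi_{ve}$. The added term vanishes at that point. So the new minimum is a value of the old function, which is nonnegative. The same argument applies to the edge step at the point $(z_{ve},G_{ve}^j)$.

**Conclusion.** Write $\hat h=\sum\hat h_v$, $\hat S=\sum\hat S_e$, $\hat S^*=\sum\hat S_e^*$ and $\langle g,x\rangle=\sum_{v\in e}\langle g_{ve},x_v\rangle$. Choose $g$ so that $(g_{ve})_{v\in e}\in\partial\hat S_e(x^{(a)})$ for each $e$. Sum the final functions $\Phi_{ve}(x_v,g_{ve})$ and apply the subgradient inequalities for $\eta$ and $\zeta$. This gives
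$$0\le\sum_{v\in e}\Big(\Psi_v(x_v,g_{ve})-\tfrac12\langle g_{ve},x_v\rangle\Big)+\sum_{j=1}^R\Big(\hat h(x)+\langle G^j,x\rangle-\hat S^*(G^j)-\hat h(X^j)-\langle g,X^j\rangle+\hat S^*(g)\Big).$$

We have $\langle G^j,x\rangle-\hat S^*(G^j)\le\hat S(x)$ and $\langle g,x^{(a)}\rangle-\hat S^*(g)=\hat S(x^{(a)})$. By convexity of $\hat h$, the second sum is at most $R\,(F_a(x)-F_a(x^{(a)}))/\ell_S$. Each agent appears at most $\Delta$ times in the first sum, so (6) completes the proof. ∎

### B.2 Proof of Theorem 3.3

Apply Lemma 3.2 to the point $x'$ of Theorem 3.1. We have $\sum mw_i\le F^*/\alpha$ and
$$\log(1+\|x_i'\|/w_i)\le\log(mD)+\log(1+\|x_i'\|/U_i^R).$$
Hence $F_a(x^{(a)})\le(1+\delta)\min F_a$, where
$$\delta=\frac{97\kappa_S^2+\kappa_S(45\kappa_S+3\log(mD)+6)}R\le\frac{\kappa_S(150\kappa_S+3\log(mD))}R.$$
The theorem now follows from the next lemma, which holds in every norm.

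**Lemma B.1.** *If $F_a(x^{(a)})\le(1+\delta)\min F_a$ for all $a$, then $y_t=\frac1k\sum_{a=t-k+1}^tx_t^{(a)}$ costs at most $(1+\delta)(1+2\kappa_T/k)\,cost(OPT)$.*

*Proof.* Each term $c_t^v$ with $t\ge2$ lies in $k-1$ windows, and every other term lies in $k$ windows. The pair $(y_t,y_{t-1})$ is the average of $k-1$ pairs from common windows and the pair $(x_t^{(t)},x_{t-1}^{(t-k)})$. On this last pair, $c_t^v$ is at most $c_t^v(0,0)$ plus one penalty term of $F_t$ and one of $F_{t-k}$. By convexity,
$$k\cdot cost(y)\le\sum_aF_a(x^{(a)})+\sum_{t\ge2,\,v}c_t^v(0,0).$$

Let $x^*$ be the offline optimum. Use $\min F_a\le F_a(x^*)$ and $c_t^v(0,0)\le c_t^v(x^*)+\ell_T(\|x_t^{*v}\|+\|x_{t-1}^{*v}\|)$. The right side is then at most
$$(1+\delta)\Big(k\cdot cost(OPT)+4\ell_T\sum_i\|x_i^*\|\Big)\le(1+\delta)(k+2\kappa_T)\,cost(OPT).\qquad∎$$

## Appendix C. Proof of Theorem 3.4

Throughout this appendix, unused coordinates are constrained to be zero and unspecified interaction costs are zero.

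### Step 1. The temporal bound

Take one agent with one free coordinate, and let $K\in\{k,k+1\}$ be even. Put $f_t(x)=\alpha|x-(t\bmod2)|$ for $t\le K$, and $c_t=\ell_T\|x_t-x_{t-1}\|$ for $t\ge2$. At time $H=K+1$, force the action to equal a uniformly random $z\in\{0,1\}$.

The constant trajectory $z$ costs $\alpha K/2$. For odd $t<K$, the node costs at times $t$ and $t+1$ sum to at least $\alpha(1-|x_t-x_{t+1}|)$. So every feasible trajectory costs at least $\alpha K/2+(\ell_T-\alpha)|x_1-z|$. Since $x_1$ is independent of $z$, the ratio is at least
$$1+(\ell_T/\alpha-1)/K\ge1+\kappa_T/(8k).$$

### Step 2. Reduction to degree four

Let $d=\lfloor\Delta/4\rfloor$ and $\ell=d\ell_S\ge\alpha\kappa_S/8$. It suffices to build instances of degree at most 4 with spatial Lipschitz constant $\ell$.

To see this, replace each agent by $d$ copies, and each edge by a complete bipartite graph whose edges carry the cost $s/d$. The optimum grows by a factor of at most $d$. Averaging the actions of the copies gives a radius-$r$ algorithm for the original instance. By convexity, it pays at most $1/d$ of the cost.

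### Step 3. Selectors

A *selector with $L$ ports* is an instance with distinguished coordinates $z_1,\dots,z_L\ge0$ and a number $C_0\in[\alpha,2\alpha]$ such that:

- **(S1)** For each $p$, some feasible point of cost at most $C_0$ has $z_p=1$ and all other ports zero.
- **(S2)** Every feasible point costs at least $C_0+2\alpha(1-\sum_pz_p)_+$.

We give three selectors. In each, all coordinates are constrained to be nonnegative and all node costs are minimized at $0$. A *dummy* is an agent whose action is forced to be $0$.

**(a) Coordinates: $L=m$ and $H=1$.** One agent has a port in each block, with node cost $\alpha\sum z_p$. An edge to a dummy costs $4\alpha(1-\sum z_p)_+$. Both properties hold with $C_0=\alpha$.

**(b) A tree: $L=2^h$ and $H=1$.** Let $\sigma=8\alpha/\ell$ and $h=\lfloor1/\sigma\rfloor$. Take a complete binary tree of height $h$ with a dummy above its root. A leaf holds a port $z$, at node cost $\alpha z$. An internal agent has action $\sigma(y_0,y_1)$, with one coordinate for each child, at node cost $\alpha\sigma(y_0+y_1)$.

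The *output* of an agent is $z$ or $y_0+y_1$. Its *input* is the corresponding $y$-coordinate of its parent, or 1 for the root. Its *deficit* is $(\text{input}-\text{output})_+$. The edge to its parent costs $4\alpha$ times the deficit, which is $\ell$-Lipschitz in each argument.

Sending one unit along a path gives (S1) with $C_0=\alpha(1+\sigma h)$. If the deficits sum to $\beta$, the outputs at each depth sum to at least $1-\beta$. The cost is therefore at least
$$C_0(1-\beta)+4\alpha\beta\ge C_0+2\alpha\beta,$$
and $\beta\ge(1-\sum z_p)_+$. This proves (S2).

**(c) Time steps: $L=H$.** Let $\sigma=8\alpha/\ell_T$ and $H=\lfloor1/\sigma\rfloor$. One agent has actions $(\sigma y_t,z_t)$, with $y_0=1$ and the constraint $y_H=0$. Its node cost is $\alpha\sigma y_t+\alpha(1+\sigma(H-t))z_t$. Its temporal cost is $4\alpha$ times the deficit $(y_{t-1}-y_t-z_t)_+$, which is $\ell_T$-Lipschitz in each argument.

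Taking $y_t=1$ for $t<p$ and $z_p=1$ gives (S1) with $C_0=\alpha(1+\sigma(H-1))$. If the deficits sum to $\beta$, then $y_t+\sum_{\tau\le t}z_\tau\ge1-\beta$ for all $t$. Add these inequalities with weight $\alpha\sigma$ for $t<H$ and weight $\alpha$ for $t=H$. This shows that the node costs total at least $C_0(1-\beta)$, and (S2) follows as in (b).

### Step 4. Hiding the common port

Take a selector with $L\ge16$, and let $g=\lfloor\log_2L\rfloor-1\ge3$. There is a 3-regular graph of girth at least $g$ with $N<2^{g+1}\le L$ vertices (Erdős and Sachs, 1963). Subdivide each of its edges into
$$\lambda=\lceil(2r+2)/(g-2)\rceil$$
edges, and call the result $\mathcal B$. Let $Q_1,\dots,Q_N$ be the balls of radius $r+\lambda$ around the original vertices. Every ball of radius $r$ lies in some $Q_j$. Each $Q_j$ induces a tree, because $g\lambda>2(r+\lambda)+1$.

A connected subset of $Q_j$ with $b$ vertices of degree 3 has $b+2$ boundary edges and at most $3\lambda(b+2)$ vertices. Integrating over level sets shows that every $z\ge0$ supported on $Q_j$ satisfies
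$$\sum_{\{u,v\}\text{ edge of }\mathcal B}|z_u-z_v|\ge\frac1{3\lambda}\sum_vz_v.\tag{7}$$

Place a copy of the selector at each vertex of $\mathcal B$. For each edge $\{u,v\}$ and each port $p$, add the spatial cost $\ell|z_{u,p}-z_{v,p}|$ between the agents that hold these ports. All degrees are at most 4, and all spatial costs are $\ell$-Lipschitz.

Choose distinct ports $p_*,p_1,\dots,p_N$ uniformly at random. Port $p_*$ is open everywhere, and port $p_j$ is open on $Q_j$. Every port that is not open is constrained to be zero. Using $p_*$ everywhere gives $cost(OPT)\le C_0|\mathcal B|$, by (S1).

Fix a vertex $v$ of $\mathcal B$, and choose $j$ with $N_v^r\subseteq Q_j$. Swapping $p_*$ and $p_j$ changes nothing that the agents in the copy at $v$ can see. Hence $\mathbb Ez_{v,p_*}=\mathbb Ez_{v,p_j}$. So, in expectation, at least half of $Z_v=\sum_pz_{v,p}$ lies on the ports $p_1,\dots,p_N$. By (S2) and (7),
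$$\mathbb E\,cost(ALG)\ge\sum_v\mathbb E\Big[C_0+2\alpha(1-Z_v)_++\frac{\ell Z_v}{6\lambda}\Big]\ge|\mathcal B|\Big(C_0+\min\Big\{2\alpha,\frac\ell{6\lambda}\Big\}\Big).$$
The ratio is therefore at least
$$1+\min\{1,\ell/(12\alpha\lambda)\}=1+\Omega\big(\min\{1,\kappa_S(\log L)/r\}\big).$$

### Step 5. Combining the bounds

Since $\kappa_S,\kappa_T\ge256$, selectors (b) and (c) have at least 16 ports. They give $\log L=\Omega(\kappa_S)$ and $\log L=\Omega(\log\kappa_T)$ respectively. Selector (a) gives $\log L=\log m$ when $m\ge16$, and for smaller $m$ that term is dominated by (b). The largest of these bounds and the bound of Step 1 proves the theorem. ∎

## Appendix D. General Norms

### D.1 Proof of Theorem 3.6

**Upper bound.** Fix an optimal $\mu$. For each cluster $S$, let $x^S$ minimize
$$J_S(x)=\sum_{i\in S}\mu_i(S)f_i(x_i)+\sum_{e\in S}\mu_e(S)s_e(x)+\sum_{i\in S}\sum_{e\ni i}\ell_e|\mu_e(S)-\mu_i(S)|\,\|x_i\|.$$
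Terms of weight zero are omitted, and ties are broken by a common rule. A minimizer exists because every variable that appears has a coercive term.

Site $i$ plays $y_i=\sum_S\mu_i(S)x_i^S$, which depends only on $V_i$. Compare $y$ on each term $e$ with $\sum_S\mu_e(S)x^S$. Convexity and the Lipschitz bounds give
$$cost(y)\le\sum_SJ_S(x^S)+\sum_i(1-\|\mu_i\|_1)f_i(0).$$
Replace each $x^S$ by the offline optimum $x^*$, and use $\alpha\|x_i^*\|\le f_i(x_i^*)-f_i(0)$. We obtain
$$cost(y)\le\sum_es_e(x^*)+\sum_i\Big(f_i(0)+\Lambda_i(\mu)\big(f_i(x_i^*)-f_i(0)\big)\Big)\le\max\{1,\Lambda\}\,cost(OPT).$$

**Lower bound.** By the minimax theorem, there is a probability vector $(\lambda_i)$ with $\sum_i\lambda_i\Lambda_i(\mu)\ge\Lambda$ for every feasible $\mu$.

Fix a large integer $K$. We work in an $\ell_1$ space that has $K^{|\mathcal A|-|S|}$ coordinates of *type* $S$ for each cluster $S$. Assign the types to the coordinates uniformly at random. For each term $a\in\mathcal A$, let $L_a$ be the set of coordinates whose type contains $a$.

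Let $f_i(x)=\alpha\|x\|_1$ if $x\ge0$ is supported on $L_i$ and $\|x\|_1\le\lambda_i$, and let $f_i(x)=\infty$ otherwise. Let
$$s_e(x)=\ell_e\min_z\sum_{i\in e}\|x_i-\lambda_iz\|_1,$$
where $z$ ranges over probability vectors on $L_e$. Assumption 2.1 holds. Putting mass $\lambda_i$ at each site $i$ on the single coordinate of type $\mathcal A$ shows that $cost(OPT)\le\alpha$.

Consider an algorithm with feasible actions. Let $\lambda_i\mu_i(S)$ be the expected mass that it puts at site $i$ on coordinates of type $S$, with $\mu_i=0$ if $\lambda_i=0$. Let $\mu_e(S)$ be the expected mass on type $S$ of a minimizing $z$ in $s_e$. The triangle inequality gives
$$\mathbb E\,cost(ALG)\ge\alpha\sum_i\lambda_i\Lambda_i(\mu).$$

The family $\mu$ is feasible, except that $\mu_i$ may charge clusters $S\not\subseteq V_i$. For a coordinate of type $S$, site $i$ learns at most $S\cap V_i$, which is again a cluster. Conditionally on these intersections, coordinates with the same intersection are exchangeable. Therefore
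$$\mu_i(S)=K^{-|S\setminus V_i|}\mu_i(S\cap V_i)\le1/K\qquad\text{whenever }S\not\subseteq V_i.$$
Deleting these entries makes $\mu$ feasible and changes each $\Lambda_i$ by $O(1/K)$. So the ratio is at least $\Lambda-O(1/K)$. Let $K\to\infty$. ∎

### D.2 Proof of Corollary 3.7

**Upper bound.** Let $p$ attain $\pi_{\mathcal G}(R)$, where $R=\lfloor r/2\rfloor$. For $i=(t,v)$, draw $a$ uniformly from $\{t-k+1,\dots,t\}$ and independently draw $u$ from $p_v$. Let $\mu_i$ be the law of the cluster of all terms whose sites lie in $W_a\times N_u^R$. This cluster contains $i$ and lies in $V_i$.

For $e=\{i,j\}$, let $\mu_e$ be $\min(\mu_i,\mu_j)$, completed to a probability measure by mass on $\mathcal A$. For a term with one endpoint $i$, let $\mu_e=\mu_i$. In the first case $\|\mu_e-\mu_i\|_1\le\|\mu_i-\mu_j\|_1$. This is at most $2/k$ for temporal terms and at most $\pi_{\mathcal G}(R)$ for spatial terms. Theorem 3.6 gives the bound.

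**Lower bound.** Take $H=1$ and an optimal $\mu$. For a vertex $v$ that is not isolated, let $d_v=\sum_{e\ni v}\|\mu_e-\mu_v\|_1$, summed over spatial terms. Then $d_v\ge1-\|\mu_v\|_1$, so $\Lambda\ge1+(\ell_S/\alpha-1)d_v$.

Choose one agent in each nonempty cluster. Let $p_v$ be the image of $\mu_v$ under this choice, with the missing mass placed at $v$. Then $p_v$ is supported on $N_v^r$, and $\|p_u-p_v\|_1\le2(d_u+d_v)$ on every edge. Hence $\max_vd_v\ge\pi_{\mathcal G}(r)/4$. ∎

### D.3 Proof of Theorem 3.8

**(1) implies (2).** Suppose that both alternatives in (2) fail. Since $\pi_{\mathcal G}$ is nonincreasing, there is $\pi_0>0$ such that for every $r$ some $\mathcal G\in\mathfrak G$ has $\pi_{\mathcal G}(r)>\pi_0$. With $\ell_S=2\alpha$, Corollary 3.7 gives instances in some $\ell_1^n$ that force a ratio of at least $1+\pi_0/4$.

Transfer these instances to a member of $\mathfrak X$ by a map $J$ as in Section 3.5. Set $\tilde f_i(Jx)=f_i(x)$, with value $\infty$ outside the image of $J$, and
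$$\tilde s_e(y)=\inf_x\Big\{s_e(x)+2\ell_e\sum_{i\in e}\|y_i-Jx_i\|\Big\}.$$
Assumption 2.1 holds with doubled Lipschitz constants, and $\tilde s_e(Jx)=s_e(x)$. So the same lower bound holds, and (1) fails.

**(2) implies (1).** If $\mathfrak G$ has Property A, apply Corollary 3.7. Suppose instead that $\mathfrak X$ does not contain $\ell_1$ uniformly. We use four known facts.

- The members of such a class have a common Rademacher type greater than 1, with a common constant (Pisier, 1973). Their $\ell_2$-sum is therefore a Banach lattice of type greater than 1.
- A Banach lattice of type greater than 1 is superreflexive (Lindenstrauss and Tzafriri, 1979, §1.f).
- A superreflexive space has an equivalent norm with modulus of convexity of power type $p$, for some $2\le p<\infty$ (Pisier, 1975).
- The $p$-th power of such a norm is uniformly convex of order $p$ (Xu, 1991).

So there are $p$ and $C$, depending only on $\mathfrak X$, such that each member carries a convex function $\Omega$ with
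$$0\le\Omega(x)\le C\|x\|^p,\qquad\Omega(y)\ge\Omega(x)+\langle g,y-x\rangle+\|y-x\|^p\quad\text{for all }g\in\partial\Omega(x).$$

By Lemma B.1, it suffices to solve each window problem within a factor $1+4\delta$, for any given $\delta>0$, with a radius independent of $k$, the graph and the norm.

Choose $R\ge4\log_2D$ with $97\kappa_S^2/R\le\delta$, and take $x'$ from Theorem 3.1. For a large $M$, let $x''$ be $x'$ with every site satisfying $\|x_i'\|>MU_i^R$ set to zero. By the entropy bound, these sites have total norm at most $15\kappa_SF^*/(\alpha\log M)$. Setting them to zero raises the cost by at most $\alpha(\kappa_T+\kappa_S)$ times this amount. We can therefore fix $M$ so that $F(x'')\le(1+2\delta)F^*$.

We now use dual averaging with a uniformly convex regularizer, in the spirit of Srebro, Sridharan and Tewari (2011). Idle agents output zero. For the active agents, let $h=\sum h_v$ and $S=\sum S_e$ as in Section 3.1. For $j=1,\dots,N$, let $X^j$ minimize
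$$Z_j(x)=\gamma\sum_iU_i^R\,\Omega(x_i/U_i^R)+jh(x)+\sum_{j'<j}\langle g^{j'},x\rangle,$$
and choose $g^j\in\partial S(X^j)$ edge by edge. The function $Z_j$ separates over the agents, so this needs radius at most $R+N$.

Each $g_i^j$ has dual norm at most $L=\Delta\ell_S$. By the inequality for $\Omega$, every $x$ satisfies
$$Z_j(x)+\langle g^j,x\rangle\ge\min Z_j+\langle g^j,X^j\rangle-E,\qquad E=L(L/\gamma)^{1/(p-1)}\sum_iU_i^R.$$
Apply this with $x=X^{j+1}$ for $j<N$, and with $x=x''$ for $j=N$. Adding these inequalities and $\min Z_1\ge h(X^1)$ gives
$$\sum_j\big(h(X^j)+\langle g^j,X^j-x''\rangle\big)\le Nh(x'')+\gamma CM^p\sum_iU_i^R+NE.$$
By convexity and Theorem 3.1, the average $\bar X$ of the points $X^j$ satisfies
$$F(\bar X)\le F(x'')+\Big(\frac{\gamma CM^p}N+L(L/\gamma)^{1/(p-1)}\Big)\frac{DF^*}\alpha.$$
Choose first $\gamma$ and then $N$ large enough that the last term is at most $2\delta F^*$. ∎
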